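# Estimating Graph Frequencies on Evolving Data Streams: A Corrected Bound, with a Short Proof for Maximal Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mining an evolving stream requires frequency estimates that recover after a change. The main theorem of Bifet, Holmes, Pfahringer and Gavaldà states that, after $T$ stationary steps, an adaptive window of length $W$ has error at most $\sqrt{\ln(4W/\delta)/T}$ with probability at least $1-2\delta$. We show that this is false as printed: the bound needs a factor $\sqrt2$, and no smaller factor suffices. When the window is the longest one that passes the ADWIN test, we prove the corrected bound in a few lines from Hoeffding's inequality. For the window that ADWIN maintains incrementally, the original argument has a further gap. A longer proof closes it for every $T$, provided $\delta$ is below an absolute constant.

**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining

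**General Terms:** Algorithms, Theory

**Keywords:** Data streams, adaptive windows, concept drift, concentration inequalities

## 1. INTRODUCTION

A graph that is frequent in one part of a stream may be rare in the next, so a miner must decide how much of the past to use. AdaGraphMiner [3] leaves this decision to the change detector ADWIN [2]. Its guarantee, Theorem 2 of [3], concerns a stream that is stationary between times $t_1$ and $t_2=t_1+T$. It asserts that for each graph $g$, with probability at least $1-2\delta$, the true and estimated frequencies satisfy

$$|f_{t_2}(g)-\hat f_{t_2}(g)|\le K\sqrt{\frac1T\ln\frac{4W}{\delta}} \tag{1}$$

with $K=1$, where $W$ is the window length at time $t_2$.

This statement is false, so it cannot be proved as printed. The published argument ends with a step of the form $\sqrt{A/2}+\sqrt{B/2}\le\sqrt A$, which holds only if $B\le(\sqrt2-1)^2A$.

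The argument also deduces $W\ge T$ from a false positive bound for a single time step. This is valid if the window is the longest one that passes the test, which is how [3] first describes it. We call this the *maximal* rule. The deduction is not valid for the *incremental* rule of [2], which has $T$ opportunities to discard items permanently.

We prove three results:

- For the maximal rule, (1) holds with $K=\sqrt2$ and probability at least $1-3\delta/2$, for all $\delta$ and $T$. This is the short proof.
- For both rules, the assertion fails for every $K<\sqrt2$.
- For the incremental rule, (1) holds with $K=\sqrt2$ and probability at least $1-2\delta$, for all $T$ and all $\delta$ below an absolute constant. This proof is longer than the one in [3], because it supplies the missing step.

Section 2 fixes the setting. Sections 3, 4 and 5 prove the three results in order, and Section 6 concludes.

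### 1.1 Related Work

The closest argument is the one in [3], from which we keep the idea of splitting the window at $t_1$. We simplify it by writing the test as a comparison of nested suffixes. The older subwindow and the algebra of weighted averages then disappear, and no theorem about ADWIN is invoked. In this form the maximal rule is an instance of Lepskii's method [9]. Mazzetto and Upfal [10] and Huang and Wang [6] use related rules for drifting data.

Komiyama, Fouché and Honda [8] observed that the analysis in [2] treats a random window length as fixed. They bound the cumulative error of a variant with a different threshold and a confidence parameter that decreases with the horizon. Here the threshold is unchanged and $\delta$ need not depend on $T$.

Section 5 adapts three known techniques:

- exponential tilting, as in Bahadur and Ranga Rao [1] (see also Talagrand [11]);
- the analysis of scan statistics by small boxes and a fourth-order correction, as in Kabluchko and Wang [7];
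- Gouéré's recursion over scales from continuum percolation [4].

## 2. PRELIMINARIES

We use the probabilistic model of [3], in which transactions are drawn independently, one per time step. Fix a graph $g$, and let $x_t\in\{0,1\}$ indicate whether it occurs at time $t$, so that $E[x_t]=f_t(g)$. The last $T$ bits up to time $t_2$ have the same mean $p=f_{t_2}(g)$. Earlier means are arbitrary.

Fix $\delta\in(0,1)$ and put $L_n=\ln(4n/\delta)$. Split a window of $n$ bits into $n-k$ older bits with average $\hat\mu_0$ and $k$ newer bits with average $\hat\mu_1$. With the threshold used in the proof in [3], the split is a *cut* if

$$|\hat\mu_1-\hat\mu_0|\ge\sqrt{\frac{L_n}{2}\Big(\frac1{n-k}+\frac1k\Big)}. \tag{2}$$

A window without a cut is *consistent*. The two rules are as follows:

- **Maximal rule.** Use the longest consistent suffix of the stream.
- **Incremental rule.** Append each new bit, then drop the oldest bit repeatedly until the window is consistent.

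Let $m_k$ be the average of the last $k$ bits at time $t_2$. The estimate is the observed frequency in the window, $\hat f_{t_2}(g)=m_W$, as defined in [3]. The proof there also assigns the estimate 0 to graphs that the miner does not store. We exclude that convention, since an estimate held at 0 cannot approach a positive frequency. Like that proof, we do not model batching or histogram compression.

Since $m_k-m_n=\frac{n-k}{n}(\hat\mu_1-\hat\mu_0)$, condition (2) for the last $n$ bits is equivalent to

$$|m_k-m_n|\ge\sqrt{\frac{L_n}{2}\Big(\frac1k-\frac1n\Big)}. \tag{3}$$

Our tool is Hoeffding's inequality [5]. For independent bits, real weights $w_i$ not all zero, and $r>0$,

$$\Pr\Big[\Big|\sum_i w_i(x_i-E[x_i])\Big|\ge\sqrt{\frac r2\sum_i w_i^2}\Big]\le2e^{-r}. \tag{4}$$

Section 5 uses two more facts from [5]. First, (4) remains true when the absolute value of the sum is replaced by the largest absolute value of a partial sum. Second, $E[e^{\theta(x_i-E[x_i])}]\le e^{\theta^2/8}$ for all real $\theta$.

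## 3. ESTIMATING FREQUENCIES WITH A MAXIMAL WINDOW

**Theorem 1.** *Under the maximal rule, for every $\delta\in(0,1)$ and $T\ge1$, with probability at least $1-3\delta/2$,*

$$|m_W-p|\le\sqrt{\frac{L_W}{2T}}+\sqrt{\frac{\ln(2/\delta)}{2T}}. \tag{5}$$

Because $\ln(2/\delta)\le L_W$, inequality (5) gives (1) with $K=\sqrt2$. It also gives the printed constant $K=1$ whenever $W\ge16\delta^{-5}$, since then $\ln(2/\delta)\le L_W/6$, and $1+1/\sqrt6<\sqrt2$.

**Proof.** For $k<T$, the variable $m_k-m_T$ has mean 0, and its squared weights sum to $1/k-1/T$. By (3) and (4), the last $T$ bits have a cut with probability at most $T\cdot2e^{-L_T}=\delta/2$. Also by (4), except with probability $\delta$,

$$|m_T-p|\le\sqrt{\ln(2/\delta)/(2T)}. \tag{6}$$

If the last $T$ bits have no cut, then $W\ge T$ by maximality. The window is consistent, so (3) gives $|m_W-m_T|\le\sqrt{L_W/(2T)}$. Adding (6) proves (5). $\square$

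## 4. OPTIMALITY OF THE CONSTANT

**Theorem 2.** *For every $0<K<\sqrt2$ there are arbitrarily small values of $\delta$, each with a stream stationary between some times $t_1<t_2$, such that under both rules (1) fails with probability greater than $2\delta$.*

In the example, the frequency jumps by almost twice the detection threshold, and sampling noise hides half of the jump.

**Proof.** Fix $K/\sqrt2<\alpha<\beta<1$. For an integer $s\to\infty$, put

$$T=s^4,\qquad t_2=N=s^8,\qquad t_1=N-T,\qquad\delta=4Ne^{-2s^2}.$$

Before $t_1$, let $f_t(g)$ alternate between 0 and 1. From $t_1$ on, let it equal $p=1/2+2\alpha/s$. Call this law $P$, and let $Q$ be the same law with $1/2+\alpha/s$ in place of $p$. Let $H$ be the event that

$$\Big|\sum_{t\in I}(x_t-\tfrac12)\Big|\le\beta s\sqrt{|I|}\quad\text{for every interval }I\subseteq[t_1,t_2].$$

Under $Q$, each such sum has mean $\alpha|I|/s\le(\alpha+o(1))s\sqrt{|I|}$. So (4) and a union bound over $O(s^8)$ intervals give $Q(H)\to1$. The data processing inequality for relative entropy gives

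$$Q(H)\ln\frac1{P(H)}-\ln2\le\mathrm{KL}(Q\|P)=(T+1)(2+o(1))\frac{\alpha^2}{s^2}.$$

Hence $P(H)\ge e^{-(2\alpha^2+o(1))s^2}$, which exceeds $2\delta=e^{-(2-o(1))s^2}$ for large $s$.

Now suppose $H$ holds. Split any prefix of the stream into parts of lengths $j$ and $k$, and let $Y_0$ and $Y_1$ be their sums of $x_t-1/2$. By (2), a cut requires

$$|Y_0|/\sqrt j+|Y_1|/\sqrt k\ge\sqrt{L_{j+k}/2}=(1-o(1))s.$$

We have $|Y_0|\le1/2$ if $j<t_1$, and $|Y_0|\le(T+2)/2\le\sqrt j$ otherwise. Also $|Y_1|\le1/2+\beta s\sqrt k$. The left side is therefore at most $\beta s+3/2$, so for large $s$ no prefix has a cut.

Both rules thus give $W=N$ and $m_W=1/2+O(s^{-4})$. The error is $2\alpha/s+O(s^{-4})$, which exceeds the right side of (1), namely $K\sqrt2/s$. $\square$

## 5. ESTIMATING FREQUENCIES INCREMENTALLY

**Theorem 3.** *Under the incremental rule, for every $T\ge1$:*

1. *For every $\delta\in(0,1)$, with probability at least $1-3\delta/2$, we have $|m_W-p|\le\sqrt{2L_W/\min(T,W)}$.*
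2. *If $\delta\le\delta_0$, where $\delta_0>0$ is an absolute constant, then (1) holds with $K=\sqrt2$ and probability at least $1-2\delta$.*

For the second part, we show that false cuts rarely remove half of a stationary period, however long it is.

In Sections 5.1 and 5.2 we assume $\delta\le1/16$, so that $L_n>4$. We also assume $0<p<1$, as constant bits have no cuts. Renumber the last $T$ bits as $x_1,\dots,x_T$, extend them to an infinite independent sequence with mean $p$, and put $S_j=\sum_{i=1}^j(x_i-p)$. Let $\tau(a)$ be the least $n$ for which the window $(a,a+n]$ has a cut, or $\infty$ if there is none. All implied constants are absolute.

### 5.1 False Cut Bounds

We need a slight improvement on Hoeffding's bound.

**Proposition 1.** *There is an absolute $\kappa>0$ such that, for $j\ge1$, $0<\xi\le4$ and all real $u$,*

$$\Pr[\xi S_j\ge u]=O\big((j\xi^2)^{-1/2}\big)\exp\big(-u+j\xi^2/8-\kappa j\xi^4\big).$$

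**Proof.** Let $\psi(\xi)=\ln E[e^{\xi(x_1-p)}]$ and $z=\xi+\ln\frac p{1-p}$. Taylor's formula gives

$$\psi(\xi)=\int_0^\xi w\,\psi''(\xi-w)\,dw=\frac{\xi^2}8-\frac14\int_0^\xi w\tanh^2\frac{z-w}2\,dw.$$

On at least half of $[\xi/2,\xi]$ we have $|z-w|\ge\xi/8$, so the last integral is $\Omega(\xi^4)$.

If $|z|\ge5$, that integral is $\Omega(\xi^2)$. Markov's inequality then gives the bound $\exp(-u+j\xi^2/8-\Omega(j\xi^2))$, which suffices because $\xi\le4$.

If $|z|<5$, tilt the law by $e^{\xi S_j-j\psi(\xi)}$. The bits now have mean $1/(1+e^{-z})$, which is bounded away from 0 and 1, so each value of $S_j$ has tilted probability $O(j^{-1/2})$. Undoing the tilt,

$$\Pr[\xi S_j\ge u]\le O(j^{-1/2})\,e^{j\psi(\xi)}\sum_{i\ge0}e^{-u-i\xi}=O\big((j\xi^2)^{-1/2}\big)\,e^{j\psi(\xi)-u}.\qquad\square$$

Let $E_\ell$ be the event that $\ell<\tau(a)\le3\ell$ for some $0\le a<3\ell$.

**Proposition 2.** *For $\delta\le1/16$ and every integer $\ell\ge1$, with $L=L_\ell$,*

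$$\Pr[\ell<\tau(0)\le3\ell]=O\Big(\frac\delta{\sqrt L}\Big),\qquad\Pr[E_\ell]=O\Big(\Big(1+\frac{L^4}\ell\Big)\frac\delta{\sqrt L}\Big).$$

**Proof.** Both events require a triple $0\le a<b<c\le6\ell$, with $\ell<c-a\le3\ell$, such that $(a,c]$ has a cut at $b$. The first event also requires $a=0$. By reversing time and complementing bits, we may assume, at the cost of a factor 4, that the newer part is no longer than the older part and has the larger average. Reversal turns the condition $a=0$ into $c=6\ell$.

Put $\rho=(c-b)/(c-a)\le1/2$ and $v=(c-b)(1-\rho)$. The cut implies

$$D_\rho(a,b,c):=(1-\rho)(S_c-S_b)-\rho(S_b-S_a)\ge\sqrt{vL/2}. \tag{7}$$

The left side equals $v(\hat\mu_1-\hat\mu_0)\le v$, so we keep only triples with $v\ge L/2$.

*Boxes.* Fix a power of two $k\le3\ell/2$ and consider the triples with $k\le c-b<2k$. They have $k/2\le v<2k$. Group them into boxes, using a grid of side $\ell^2/(kL)$ for $a$ and of side $k/L$ for $b$ and $c$. Within a box, $\rho$ varies by $O(1/L)$ and $v$ varies by $O(k/L)$.

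There are $O(\ell L/k)$ cells for $b$, then $O(L)$ for $c$, and $O(1+kL/\ell)$ for $a$. This gives $O(\ell L^2/k+L^3)$ boxes. If $a$ is fixed, there are $O(\ell L^2/k)$. If $c$ is fixed, there are $O(L(1+kL/\ell))$, which is again $O(\ell L^2/k)$.

*One box.* As $D_\rho$ is affine in $\rho$, inequality (7) remains true when its subscript is replaced by one of the two extreme values of $\rho$ in the box. At the cost of a factor 2, fix one extreme. From now on, $\rho$ and $v$ belong to a reference triple attaining it. Put $\theta=\sqrt{8L/v}\le4$. It suffices to bound the probability that $\theta D_\rho\ge2L-O(1)$ somewhere in the box.

Write $[a_-,a_+]$, $[b_-,b_+]$ and $[c_-,c_+]$ for the ranges of the coordinates over the triples in the box. Since $b-a>\ell/2$ and $L>4$, we have $a_+<b_-$ and $j:=c_--b_+\ge k/2$. Throughout the box,

$$D_\rho\le(1-\rho)V-\rho U+R,\qquad U=S_{b_-}-S_{a_+},\quad V=S_{c_-}-S_{b_+}.$$

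Here $R=\rho R_a+R_b+R_c$, where $R_a,R_b,R_c$ are the oscillations (maximum minus minimum) of $S$ on the three ranges. The variables $U,V,R_a,R_b,R_c$ depend on disjoint sets of bits, so they are independent.

The quantities $\theta^2\rho^2(a_+-a_-)$, $\theta^2(b_+-b_-)$ and $\theta^2(c_+-c_-)$ are all at most 64. Integrating the maximal form of (4) therefore gives $E[e^{\theta R}]=O(1)$. Also $E[e^{-\theta\rho U}]\le e^{\theta^2\rho^2(b_--a_+)/8}$.

Condition on $U$ and $R$, and apply Proposition 1 to $V$ with $\xi=\theta(1-\rho)$. Since $\xi^2\ge2L/k$, we have $j\xi^2\ge L$ and $j\xi^4\ge L^2/k$. After averaging over $U$ and $R$, the probability is at most

$$O(L^{-1/2})\exp\Big(-2L+\frac{\theta^2}8\big[(1-\rho)^2j+\rho^2(b_--a_+)\big]-\frac{\kappa L^2}k\Big).$$

The bracket is at most $(1-\rho)^2(c-b)+\rho^2(b-a)=v$, evaluated at the reference triple. As $\theta^2v/8=L$ and $e^{-L}=\delta/(4\ell)$, each box contributes

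$$O\Big(\frac{\delta}{\ell\sqrt L}\,e^{-\kappa L^2/k}\Big).$$

*Summation.* Multiply by the number of boxes and sum over $k$. There are $O(L)$ values of $k$, and $\sum_k(L^2/k)e^{-\kappa L^2/k}=O(1)$ over powers of two. Both bounds follow. $\square$

### 5.2 Length of the Window

Summing Proposition 2 over all scales would give a bound that grows with $T$. We avoid this by observing that, in the absence of a long false cut, losing a long stretch requires two independent losses of shorter stretches.

**Proposition 3.** *Let $\delta\le1/16$ and $\lambda=\ln(1/\delta)$. Under the incremental rule, uniformly in $T$, $p$ and the earlier stream,*

$$\Pr[W<T/2]=O\big(\delta\ln\lambda/\sqrt\lambda\big).$$

**Proof.** The bit $x_{a+1}$ is dropped only when the current window begins with it and has a cut. So $W<T/2$ implies that $\tau(a)\le T$ for all $0\le a<T/2$.

Let $\ell_0$ be the least power of 3 that is at least $\lambda^4$. For $\ell\ge\ell_0$ we have $L_\ell^4=O(\ell)$. Use the first bound of Proposition 2 for $\ell=1,3,\dots,\ell_0$, and the second for $\ell\ge\ell_0$. This gives a number $\gamma=O(\delta\ln\lambda/\sqrt\lambda)$ such that

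$$\Pr[\tau(0)\le3\ell_0]\le\gamma,\qquad\Pr[E_\ell]\le\gamma\quad(\ell\ge\ell_0).$$

We show that $\Pr[W<T/2]\le4\gamma$. We may assume $\gamma\le1/4$ and, by the first inequality, $T\ge2\ell_0$.

Let $F_\ell$ be the event that $\tau(a)\le\ell$ for all $0\le a<\ell$. It depends only on $x_1,\dots,x_{2\ell}$. If $F_{3\ell}$ holds and $E_\ell$ does not, then both $F_\ell$ and its translate by $2\ell$ hold. These two events are independent, so

$$\Pr[F_{3\ell}]\le\gamma+\Pr[F_\ell]^2\qquad(\ell\ge\ell_0).$$

Since $\Pr[F_{\ell_0}]\le\gamma$, induction gives $\Pr[F_\ell]\le2\gamma$ for every power of three $\ell\ge\ell_0$. Choose such an $\ell$ with $\ell\le T/2<3\ell$. Then $T<9\ell$, so $W<T/2$ implies $F_\ell\cup E_\ell\cup E_{3\ell}$. This union has probability at most $4\gamma$. $\square$

### 5.3 Error of the Estimate

**Proof of Theorem 3.** Inequality (6) fails with probability at most $\delta$. When it holds and $W\ge T$, consistency gives (5) exactly as in Theorem 1. It remains to treat $W<T$.

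For part 1, apply (4) with $r=4L_n$ for each $n<T$. This gives $|m_n-p|\le\sqrt{2L_n/n}$ for all such $n$, except with probability $\sum_n2(\delta/(4n))^4\le\delta/2$. Now take $n=W$.

For part 2, choose $\delta_0$ so that Proposition 3 gives $\Pr[W<T/2]\le\delta/2$ for all $\delta\le\delta_0$. Apply (4) with $r=L_n$ for each $T/2\le n<T$. This gives

$$|m_n-p|\le\sqrt{L_n/(2n)}\le\sqrt{L_n/T}$$

for all such $n$, except with probability $\sum_{T/2\le n<T}\delta/(2n)\le\delta/2$. Again take $n=W$. The three failure probabilities sum to at most $2\delta$. $\square$

## 6. CONCLUSIONS

The frequency bound of [3] needs a factor $\sqrt2$. For the maximal window, the corrected bound follows directly from the suffix form of the test, for every $\delta$ and with slightly better confidence than originally claimed.

For the incremental window, we obtain the same optimal constant only for $\delta\le\delta_0$, and we have not computed $\delta_0$. For larger $\delta$, our bound has $\min(T,W)$ in place of $T$. We leave open whether this restriction can be removed.
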